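\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ATL}{\ensuremath{\mathrm{ATL}^{*}}}
\newcommand{\ATLsci}{\ensuremath{\mathrm{ATL}^{*}_{\mathrm{sc,i}}}}
\newcommand{\QCTLi}{\ensuremath{\mathrm{QCTL}^{*}_{\mathrm{i}}}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Es}[1]{\langle\!{\cdot}#1{\cdot}\!\rangle}
\newcommand{\Rel}[1]{(\!|#1|\!)}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\out}{\mathrm{out}}
\newcommand{\br}{\mathrm{br}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\At}{\mathsf{at}}
\newcommand{\Pos}{\mathsf{pos}}
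\newcommand{\Out}{\mathsf{Out}}

\title{A short decidability proof for hierarchical instances of \ATL{}\\
with strategy context and imperfect information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berthon, Maubert and Murano proved that, for agents with synchronous
perfect recall in finite games, model checking \ATL{} with strategy
context and imperfect information is decidable on hierarchical
instances. Their proof goes through an imperfect-information version of
quantified $\mathrm{CTL}^{*}$, whose hierarchical fragment is decided by
a separate automata construction. We prove the same theorem by a single
translation into ordinary monadic second-order logic (MSO) on one
complete tree. Imperfect information is handled by renaming the
modalities of a $\mu$-calculus formula. We assume only two classical
results: Rabin's decidability theorem, and the effective equivalence of
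MSO and the $\mu$-calculus on complete trees.
\end{abstract}

\section{Introduction}

Model checking a multiagent system often means deciding what groups of
agents are able to enforce. \emph{Alternating-time Temporal Logic}
(\ATL)~\cite{AHK02} expresses such questions by quantifying over the
strategies of a coalition. In its extension with \emph{strategy
context}~\cite{BDLM09,LM15}, a strategy stays in force while inner
quantifiers are evaluated, so that a formula can describe how some agents
respond to the strategies of others.

Under \emph{imperfect information} a strategy must be \emph{uniform}: it
must prescribe the same move after any two histories that its owner
cannot distinguish. With perfect recall, this requirement makes model
checking undecidable, even without strategy context~\cite{AHK02,DT11}.
The classical remedy, in distributed synthesis and in multiplayer games,
is to order the agents by how much they observe~\cite{PR90,KV01,PRA02}.

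Berthon, Maubert and Murano~\cite{BMM17} brought this remedy to \ATL{}
with strategy context and imperfect information (\ATLsci). They call an
instance \emph{hierarchical} if the observations within each quantified
coalition are totally ordered, and agents in inner quantifiers observe at
least as much as agents in outer ones. Their main theorem is that model
checking is decidable on these instances, for finite games and
synchronous perfect recall.

Their proof has two stages. The first encodes the game as a Kripke
structure with local states and translates the formula into \QCTLi, a
logic whose propositional quantifiers are parameterised by observations.
The second, carried out in~\cite{BMM16,BMMRV17}, decides the hierarchical
fragment of \QCTLi. It is another induction on formulas, which builds
alternating tree automata whose set of directions varies with the
subformula.

\medskip\noindent\textbf{Our contribution.}
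We give a direct proof of the full theorem (Theorem~\ref{thm-main}). It
takes place in monadic second-order logic (MSO) on the tree $V^{*}$ of
all words over the set $V$ of positions. Strategies are labellings of
this tree and plays are branches, so the only part of the semantics that
MSO cannot express as it stands is uniformity.

We do not try to express it. Let $r$ replace each letter of a word by a
fixed representative of its observation class. The uniform labellings are
exactly those of the form $s\circ r$. Moreover, if a property of
labellings is MSO-definable, then so is the property obtained by
composing \emph{all} its arguments with $r$: write it in the
$\mu$-calculus and rename each direction $v$ to $r(v)$. After this
renaming, an ordinary quantifier in effect ranges over uniform
strategies. Nothing else is disturbed. The strategies in the context are
unchanged by $r$ because the instance is hierarchical. The game is
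unaffected because it is written into the formula and is not one of the
arguments.

The proof thus needs no logic with imperfect information other than
\ATLsci, no transformation of the model, and no automata construction of
its own. The classical results that it uses (Theorem~\ref{thm-classic})
say nothing about observations. They take the place of the general
theorems on tree automata, such as projection and removal of alternation,
on which the earlier proof relies.

\medskip\noindent\textbf{Related work.}
The renaming is a form of the \emph{narrowing} of Kupferman and
Vardi~\cite{KV99,KV01}, which turns an automaton on $(X\times Y)$-trees
into one on $X$-trees and is also the key operation
in~\cite{BMM16,BMMRV17}. It can also be derived from the compatibility of
MSO with unfolding~\cite{CW98}. We claim no novelty for this principle,
and we prove the case that we need. The simplification comes from
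applying it within one fixed tree, as a closure property of MSO, so that
the rest of the proof is a transcription of the semantics.

Coding strategies as labellings, and indexing a translation by the set of
agents bound to a strategy, are taken from Laroussinie and
Markey~\cite{LM15}. Laroussinie, Markey and Sangnier~\cite{LMS15} use a
complete tree, with plays described by quantified propositions, for the
case where all agents have the same observation. Our formula for outcomes
is modelled on that of~\cite{BMM17}, and we index formulas by the current
position as~\cite{BMM16,BMMRV17} index automata. Decidability under
hierarchical quantification is also known for Coordination
Logic~\cite{FS10} and for Strategy Logic with imperfect
information~\cite{BMMRV17,BMMRV21}. The latter logic subsumes \ATLsci,
and it is treated by the same two stages as above.

\medskip\noindent\textbf{Outline.}
Section~\ref{sec-prelim} recalls MSO and the $\mu$-calculus on trees.
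Section~\ref{sec-atl} defines \ATLsci, shows how to quantify over uniform
labellings, and proves the theorem. Section~\ref{sec-concl} concludes.

\section{Preliminaries}
\label{sec-prelim}

The letters of a word $w$ are $w_0,w_1,\ldots$, and $w[i,j]$ stands for
$w_i\ldots w_j$, which is the empty word $\epsilon$ if $j<i$. We write
$\leq$ for the prefix order. Throughout, $V$ and $M$ are finite nonempty
sets; they will be the positions and the moves of a game. A map
$r:V\to V$ is extended to words letter by letter. So is an equivalence
relation $\sim$ on $V$: we have $u\sim w$ if $|u|=|w|$ and $u_i\sim w_i$
for all $i<|u|$.

\subsection{Infinite trees}

We use only the complete tree $V^{*}$. Its root is $\epsilon$, and the
children of a node $u$ are the words $uv$ with $v\in V$. A \emph{branch}
is the set of finite prefixes of an infinite word. A \emph{labelling} is
a map $t:V^{*}\to M$. It is \emph{$\sim$-uniform} if $u\sim w$ implies
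$t(u)=t(w)$. The \emph{residuals} at a node $u$ of a labelling $t$ and of
a set $S\subseteq V^{*}$ are
\[
 t/u:\ w\mapsto t(uw) \qquad\text{and}\qquad S/u=\{w\mid uw\in S\}.
\]
Operations on labellings apply to tuples $\bar t$ componentwise.

\subsection{MSO and the $\mu$-calculus}

Formulas of MSO use node variables $x,y,\ldots$, set variables
$P,\ldots$ and labelling variables $f,g,\ldots$ They are built with
Boolean connectives and quantifiers from the atoms $y=xv$, $x\leq y$,
$x\in P$ and $f(x)=m$, where $v\in V$ and $m\in M$. A labelling variable
is only a shorthand for $|M|$ set variables that partition the tree. We
freely use definable notions such as ``$x$ is the root'', ``$|x|=1$'' and
``$P$ is a branch''. A \emph{tree formula} $\theta(\bar f)$ is an MSO
formula whose free variables are among the labelling variables $\bar f$.

Let $\theta(\bar f,P)$ have no free node variable, and let $x$ be fresh.
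The \emph{relativisation} $\theta{\downarrow}x$ is obtained by
restricting every node quantifier of $\theta$ to the nodes $y\geq x$.
Since $w\mapsto uw$ is an isomorphism from the tree onto its subtree at
$u$,
\begin{equation}\label{eq-rel}
 (\bar t,S,u)\models\theta{\downarrow}x
 \quad\text{iff}\quad
 (\bar t/u,\,S/u)\models\theta .
\end{equation}

The \emph{$\mu$-calculus} has one modality for each direction $v\in V$:
\[
 \alpha ::= (f=m)\mid Z\mid\neg\alpha\mid\alpha\vee\alpha\mid
 \Diamond_v\alpha\mid\mu Z.\alpha ,
\]
where in $\mu Z.\alpha$ each free occurrence of $Z$ in $\alpha$ is under
an even number of negations. Given labellings $\bar t$ for the variables
$\bar f$, and a set of nodes $\eta(Z)$ for each variable $Z$, a formula
denotes a set of nodes $\sem{\alpha}_{\bar t,\eta}$. The atom $f=m$
denotes the nodes where the labelling assigned to $f$ has value $m$, and
$Z$ denotes $\eta(Z)$. Negation is complement and disjunction is union.
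The formula $\Diamond_v\alpha$ denotes
$\{u\mid uv\in\sem{\alpha}_{\bar t,\eta}\}$, and $\mu Z.\alpha$ denotes
the least fixed point of $S\mapsto\sem{\alpha}_{\bar t,\eta[Z\mapsto S]}$.
A \emph{$\mu$-sentence} is a formula without free fixed-point variables.
It is satisfied by $\bar t$ if its denotation contains the root.

The following are the only results that we use without proof. In both,
$V$ and $M$ are part of the input.

\begin{theorem}\label{thm-classic}\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Rabin~\cite{Rab69})} It is decidable whether an MSO
  formula without free variables holds in $V^{*}$.
\item[(b)] \textup{(Rabin~\cite{Rab69} with
  Niwi\'nski~\cite{Niw88,Niw97}, or Emerson and Jutla~\cite{EJ91})}
  From a tree formula one can compute a $\mu$-sentence, over the same
  labelling variables, that is satisfied by the same tuples of
  labellings; and conversely.
\end{enumerate}
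\end{theorem}

\section{\ATL{} with strategy context and imperfect information}
\label{sec-atl}

We first recall the logic of~\cite{BMM17}. We then prove the closure
property of MSO that deals with imperfect information, and apply it to
model checking.

\subsection{Syntax and semantics}

Let $\Ag$ be a finite nonempty set of \emph{agents} and $\mathrm{AP}$ a
finite set of atomic propositions.

\begin{definition}
A \emph{concurrent game structure with imperfect information} is a tuple
$\G=(V,\delta,\ell,(\sim_a)_{a\in\Ag})$. Here $V$ is the finite set of
\emph{positions}, $\delta:V\times M^{\Ag}\to V$ gives the position
reached after a joint move, $\ell:V\to 2^{\mathrm{AP}}$ gives the
propositions true in each position, and the equivalence relation $\sim_a$
on $V$ is the \emph{observation} of agent $a$.
\end{definition}

A \emph{play} is a nonempty finite or infinite word over $V$ in which any
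two consecutive letters $v,v'$ satisfy $\delta(v,c)=v'$ for some
$c\in M^{\Ag}$. A \emph{strategy for $a$} is a map $\sigma:V^{+}\to M$
such that $u\sim_a w$ implies $\sigma(u)=\sigma(w)$; this models
synchronous perfect recall.\footnote{Imposing the condition only on plays
gives the same semantics. Strategies are only ever evaluated on plays,
and a map that is constant on the plays of each $\sim_a$-class can be
redefined outside plays so as to be constant on each class.}

A \emph{context} $\chi$ with domain $B\subseteq\Ag$ gives each $b\in B$ a
strategy $\chi_b$ for $b$. If $\xi$ is a context with domain $A$, then
$\chi[\xi]$ is the context with domain $A\cup B$ that agrees with $\xi$
on $A$ and with $\chi$ on $B\setminus A$. For a finite play $\rho$, the
set $\out(\rho,\chi)$ of \emph{outcomes} consists of the infinite plays
$\pi$ extending $\rho$ such that, for each $j\geq|\rho|-1$, some
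$c\in M^{\Ag}$ satisfies $\delta(\pi_j,c)=\pi_{j+1}$ and
$c_b=\chi_b(\pi[0,j])$ for all $b\in B$.

The formulas of \ATLsci{} are
\[
 \varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid\X\varphi\mid
 \varphi\U\varphi\mid\Rel{A}\varphi\mid\Es{A}\varphi
 \qquad(p\in\mathrm{AP},\ A\subseteq\Ag).
\]
The operator $\Rel{A}$ releases the agents of $A$ from their strategies,
and $\Es{A}$ is the \emph{strategy quantifier}. In a given structure
$\G$, formulas are evaluated at an index $i$ of an infinite play $\pi$,
under a context $\chi$. Boolean connectives have their usual meaning, and
\[
\begin{array}{l@{\quad\text{if}\quad}l}
 \pi,i\models_\chi p & p\in\ell(\pi_i),\\[2pt]
 \pi,i\models_\chi\X\varphi & \pi,i+1\models_\chi\varphi,\\[2pt]
 \pi,i\models_\chi\varphi\U\varphi' &
   \text{for some }j\geq i,\ \ \pi,j\models_\chi\varphi'
   \text{ and }\pi,k\models_\chi\varphi\text{ whenever }i\leq k<j,\\[2pt]
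 \pi,i\models_\chi\Rel{A}\varphi &
   \pi,i\models_{\chi'}\varphi,\text{ where $\chi'$ is $\chi$ without
   the agents of $A$},\\[2pt]
 \pi,i\models_\chi\Es{A}\varphi &
   \text{there is a context $\xi$ with domain $A$ such that}\\
 \multicolumn{1}{l}{} &
   \pi',i\models_{\chi[\xi]}\varphi\text{ for all }
   \pi'\in\out(\pi[0,i],\chi[\xi]).
\end{array}
\]

A formula is \emph{closed} if each of its temporal operators lies under a
strategy quantifier. An instance of the \emph{model-checking problem}
consists of a closed formula $\Phi$, a structure $\G$ and a position $v$.
The question is whether $\G,v\models\Phi$, that is, whether
$\pi,0\models_\emptyset\Phi$ for all infinite plays $\pi$ that start in
$v$.

\subsection{Uniform quantification in MSO}

We begin by showing that MSO-definable properties of labellings are
closed under renaming of directions.

\begin{lemma}\label{lem-rename}
Given a map $r:V\to V$ and a tree formula $\theta(\bar f)$, one can
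compute a tree formula $\theta^{r}(\bar f)$ such that, for all labellings
$\bar t$,
\[
 \bar t\models\theta^{r}\quad\text{iff}\quad\bar t\circ r\models\theta .
\]
\end{lemma}

\begin{proof}
For a formula $\alpha$ of the $\mu$-calculus, let $\alpha^{r}$ be the
result of replacing each $\Diamond_v$ by $\Diamond_{r(v)}$. Write
$r^{-1}\eta$ for the valuation $Z\mapsto r^{-1}(\eta(Z))$. We show by
induction on $\alpha$ that, for all $\eta$,
\begin{equation}\label{eq-rename}
 \sem{\alpha}_{\bar t\circ r,\;r^{-1}\eta}
 = r^{-1}\bigl(\sem{\alpha^{r}}_{\bar t,\eta}\bigr).
\end{equation}
For atoms and variables this holds by definition. The Boolean cases hold
because preimages commute with complement and union, and the case of
$\Diamond_v$ because $r(uv)=r(u)r(v)$. For $\mu Z.\alpha$, let $F$ and
$F'$ be the monotone operators whose least fixed points appear on the
left and on the right. The induction hypothesis gives
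$F(r^{-1}(S))=r^{-1}(F'(S))$ for all $S$. As $r^{-1}$ commutes with
arbitrary unions, it sends each transfinite iterate of $F'$ from
$\emptyset$ to the corresponding iterate of $F$. It therefore sends the
least fixed point of $F'$ to that of $F$.

Now use Theorem~\ref{thm-classic}(b) to turn $\theta$ into a
$\mu$-sentence $\alpha$, and to turn $\alpha^{r}$ back into a tree
formula $\theta^{r}$. Since $r(\epsilon)=\epsilon$, the lemma is
\eqref{eq-rename} read at the root.
\end{proof}

This yields a quantifier over uniform labellings, which is correct
provided that the parameters are uniform too.

\begin{lemma}\label{lem-uniform}
Given an equivalence relation $\sim$ on $V$ and a tree formula
$\theta(\bar g,f)$, one can compute a tree formula with free variables
among $\bar g$, written $\exists^{\sim}f\,\theta$, such that for every
tuple $\bar t$ of $\sim$-uniform labellings,
\[
 \bar t\models\exists^{\sim}f\,\theta
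 \quad\text{iff}\quad
 (\bar t,s)\models\theta\text{ for some $\sim$-uniform labelling }s .
\]
\end{lemma}

\begin{proof}
Let $r$ send each $v\in V$ to a fixed representative of its class, and
define $\exists^{\sim}f\,\theta$ as $\exists f\,(\theta^{r})$. By
Lemma~\ref{lem-rename}, $\bar t$ satisfies this formula iff
$(\bar t\circ r,\,s\circ r)\models\theta$ for some labelling $s$. Since
$u\sim w$ implies $r(u)=r(w)$, every labelling $s\circ r$ is uniform.
Since $r(u)\sim u$, composing a uniform labelling with $r$ leaves it
unchanged. Hence $\bar t\circ r=\bar t$, and $s\circ r$ ranges over
exactly the uniform labellings.
\end{proof}

\subsection{Model checking \ATLsci}

Given $\G$, write $a\preceq b$ if ${\sim_b}\subseteq{\sim_a}$, that is,
if $b$ observes at least as much as $a$. In that case every
$\sim_a$-uniform labelling is also $\sim_b$-uniform.

\begin{definition}[\cite{BMM17}]\label{def-hier}
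A formula is \emph{hierarchical in $\G$} if each of its subformulas of
the form $\Es{A}\varphi$ satisfies the following:
\begin{enumerate}
\item[(i)] any two agents of $A$ are comparable for $\preceq$;
\item[(ii)] if $\Es{A'}$ occurs in $\varphi$, then $a\preceq a'$ for all
  $a\in A$ and $a'\in A'$.
\end{enumerate}
An instance $(\Phi,\G,v)$ is \emph{hierarchical} if $\Phi$ is
hierarchical in $\G$.
\end{definition}

In~\cite{BMM17}, condition (ii) is stated for the maximal agents of $A$
and the minimal agents of $A'$. This is equivalent, by (i) and
transitivity.

\begin{theorem}[Berthon, Maubert and Murano~\cite{BMM17}]\label{thm-main}
The model-checking problem for \ATLsci, restricted to hierarchical
instances, is decidable.
\end{theorem}

The remainder of this section proves the theorem. Fix $\G$. To evaluate a
formula at index $i$ of a play $\pi$, we let the root of $V^{*}$ stand
for the current history $\rho=\pi[0,i]$, so that a node $u$ stands for
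$\rho u$. The rest of the play becomes the branch
\[
 \br(\pi,i)=\{\pi[i+1,j]\mid j\geq i\},
\]
which will be the value of a set variable $P$. A strategy $\sigma$
becomes the labelling $\sigma/\rho:u\mapsto\sigma(\rho u)$. A context
$\chi$ with domain $B$ becomes the tuple
$\chi/\rho=(\chi_b/\rho)_{b\in B}$, which will be the value of labelling
variables $(f_b)_{b\in B}$.

\begin{lemma}\label{lem-residual}
Let $\rho$ be a finite play. The labellings $\sigma/\rho$, where $\sigma$
is a strategy for $a$, are exactly the $\sim_a$-uniform labellings.
\end{lemma}

\begin{proof}
If $u\sim_a w$ then $\rho u\sim_a\rho w$, so $\sigma/\rho$ is uniform.
Conversely, let $s$ be uniform. Put $\sigma(\rho'u)=s(u)$ for all words
$\rho'$ of length $|\rho|$ and all $u$, and let $\sigma$ be constant on
words shorter than $\rho$. Then $\sigma$ is a strategy for $a$ and
$\sigma/\rho=s$.
\end{proof}

We next describe the game in MSO. If $\rho$ ends in $v$, then the
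position at a node $x$ is the last letter of $vx$. Let $\Pos_{v,v'}(x)$
say that this letter is $v'$: either $x=yv'$ for some $y$, or $x$ is the
root and $v=v'$. For $B\subseteq\Ag$, let $\Out^{B}_{v}$ say that $P$ is
a branch and that
\[
 \forall x,y\in P\ \bigwedge_{v',v''\in V}
 \Bigl(\bigl(\Pos_{v,v'}(x)\wedge y=xv''\bigr)\ \to
 \bigvee_{\substack{c\in M^{\Ag}\\ \delta(v',c)=v''}}\
 \bigwedge_{b\in B}f_b(x)=c_b\Bigr).
\]
This restates the definition of outcomes. Thus, if $\chi$ has domain $B$
and $\rho$ is a finite play that ends in $v$,
\begin{equation}\label{eq-out}
 (\chi/\rho,\,S)\models\Out^{B}_{v}
 \quad\text{iff}\quad
 S=\br(\pi',|\rho|-1)\text{ for some }\pi'\in\out(\rho,\chi).
\end{equation}

For $\varphi$ hierarchical in $\G$, $B\subseteq\Ag$ and $v\in V$, we now
define an MSO formula $\tr^{B}_{v}(\varphi)$ with free variables among
$(f_b)_{b\in B}$ and $P$. The definition is by induction on $\varphi$. It
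uses the following abbreviation for ``$\varphi$ holds at node $x$'':
\[
 \At^{B}_{v}(\varphi,x)=\bigvee_{v'\in V}
 \bigl(\Pos_{v,v'}(x)\wedge(\tr^{B}_{v'}(\varphi)){\downarrow}x\bigr).
\]
We let $\tr^{B}_{v}(p)$ be true if $p\in\ell(v)$ and false otherwise, and
\begin{align*}
 \tr^{B}_{v}(\neg\varphi)&=\neg\tr^{B}_{v}(\varphi),\\
 \tr^{B}_{v}(\varphi\vee\varphi')&=
   \tr^{B}_{v}(\varphi)\vee\tr^{B}_{v}(\varphi'),\\
 \tr^{B}_{v}(\X\varphi)&=
   \exists x\in P\,\bigl(|x|=1\wedge\At^{B}_{v}(\varphi,x)\bigr),\\
 \tr^{B}_{v}(\varphi\U\varphi')&=
   \exists x\in P\,\bigl(\At^{B}_{v}(\varphi',x)\wedge
   \forall y<x\ \At^{B}_{v}(\varphi,y)\bigr),\\
 \tr^{B}_{v}(\Rel{A}\varphi)&=\tr^{B\setminus A}_{v}(\varphi),\\
 \tr^{B}_{v}(\Es{A}\varphi)&=
   \exists^{\sim_{a_1}}f_{a_1}\cdots\exists^{\sim_{a_k}}f_{a_k}\
   \forall P\,\bigl(\Out^{A\cup B}_{v}\to\tr^{A\cup B}_{v}(\varphi)\bigr).
\end{align*}
In the last clause, $a_1\preceq\dots\preceq a_k$ enumerates $A$, which is
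possible by Definition~\ref{def-hier}(i); we allow $k=0$. Since $P$ is
bound there, each $\exists^{\sim}$ is applied to a tree formula. By
Lemma~\ref{lem-uniform}, the result is an ordinary MSO formula, and it
can be computed.

\begin{proposition}\label{prop-correct}
Let $\varphi$ be hierarchical in $\G$, and let $B\subseteq\Ag$. Assume
that $b\preceq a$ for every $b\in B$ and every agent $a$ that occurs in a
strategy quantifier of $\varphi$. Then for every context $\chi$ with
domain $B$, infinite play $\pi$ and index $i$,
\[
 \pi,i\models_\chi\varphi
 \quad\text{iff}\quad
 \bigl(\chi/\pi[0,i],\ \br(\pi,i)\bigr)\models\tr^{B}_{\pi_i}(\varphi).
\]
\end{proposition}

\begin{proof}
We argue by induction on $\varphi$. The assumptions pass to every
recursive call of the translation; for a strategy quantifier, where $B$
grows to $A\cup B$, this uses Definition~\ref{def-hier}(ii). Put
$\rho=\pi[0,i]$ and $v=\pi_i$. The cases of atoms, Boolean connectives
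and $\Rel{A}$ are immediate.

\emph{Temporal operators.} The nodes of $\br(\pi,i)$ are, in prefix
order, the words $\pi[i+1,j]$ for $j\geq i$. If $u=\pi[i+1,j]$, then the
last letter of $vu$ is $\pi_j$, and
\[
 (\chi/\rho)/u=\chi/\pi[0,j],\qquad \br(\pi,i)/u=\br(\pi,j).
\]
Let $\psi$ be an immediate subformula of $\varphi$. By \eqref{eq-rel} and
the induction hypothesis, $\At^{B}_{v}(\psi,x)$ holds for $x=u$ iff
$\pi,j\models_\chi\psi$. The clauses for $\X$ and $\U$ therefore state
the semantics of these operators.

\emph{Strategy quantifier.} Let $\varphi=\Es{A}\psi$, and let
\[
 \theta=\forall P\,\bigl(\Out^{A\cup B}_{v}\to\tr^{A\cup B}_{v}(\psi)\bigr).
\]
We apply Lemma~\ref{lem-uniform} to the $k$ quantifiers in front of
$\theta$, from left to right. The parameters of the $j$-th quantifier are
the variables $f_b$ with $b\in(B\setminus A)\cup\{a_1,\dots,a_{j-1}\}$.
The value of each such $f_b$ is $\sim_b$-uniform, since it is either
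$\chi_b/\rho$ or a labelling chosen at an earlier step. As
$b\preceq a_j$, this value is also $\sim_{a_j}$-uniform, so the lemma
applies.

It follows that $\tr^{B}_{v}(\varphi)$ holds iff $\theta$ is satisfied by
some tuple that consists of $\chi_b/\rho$ for each $b\in B\setminus A$
and of a $\sim_a$-uniform labelling for each $a\in A$. By
Lemma~\ref{lem-residual}, these are exactly the tuples $\chi[\xi]/\rho$,
where $\xi$ is a context with domain $A$. Finally, by \eqref{eq-out} and
the induction hypothesis,
\[
 \chi[\xi]/\rho\models\theta
 \quad\text{iff}\quad
 \pi',i\models_{\chi[\xi]}\psi\text{ for all }\pi'\in\out(\rho,\chi[\xi]).
\]
Hence $\tr^{B}_{v}(\varphi)$ holds iff $\pi,i\models_\chi\Es{A}\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Let $(\Phi,\G,v)$ be a hierarchical instance.
Proposition~\ref{prop-correct} applies to $\Phi$ with $B=\emptyset$.
Together with \eqref{eq-out}, it shows that $\G,v\models\Phi$ iff
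\[
 \forall P\,\bigl(\Out^{\emptyset}_{v}\to\tr^{\emptyset}_{v}(\Phi)\bigr)
\]
holds in $V^{*}$. This MSO formula is computable from the instance and
has no free variables, so Theorem~\ref{thm-classic}(a) decides it.
\end{proof}

\begin{remark}
The proof needs the hierarchy only for strategies that are still in
force. It is enough that, in each call $\tr^{B}_{v}(\Es{A}\psi)$ made by
the translation, $A$ be totally preordered by $\preceq$ and that
$b\preceq a$ for all $b\in B\setminus A$ and $a\in A$. For example, the
same procedure decides
$\Es{\{a\}}\X\,\Rel{\{a\}}\Es{\{b\}}(p\U q)$ when the observations of $a$
and $b$ are incomparable.
\end{remark}

As for complexity, the problem is nonelementary even with perfect
information~\cite{LM15}. We have not tried to control the cost of the
repeated conversions between MSO and the $\mu$-calculus. For precise
bounds, obtained with explicit automata, see~\cite{BMMRV21}.

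\section{Conclusion}
\label{sec-concl}

We have reduced hierarchical instances of the model-checking problem for
\ATLsci{} directly to the MSO theory of a complete tree. The hierarchy
plays a single role in the reduction: the renaming that makes a new
strategy uniform leaves the earlier strategies unchanged.
Lemma~\ref{lem-uniform} does not refer to games, and it may shorten other
proofs that rely on nested observations. It does not by itself cover
hierarchies that change along a play~\cite{BMvdB18}, since it uses the
same map $r$ at every node. We have not addressed the question, raised
in~\cite{BMM17}, of extending the theorem to that setting.

\end{document}
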